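\documentclass[preprint,aps,pre]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\NC}{N_{\text{C}}}

\begin{document}

\title{A Griffiths phase in the controllability of Poisson temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The activity of real temporal networks changes from one time step to the next, while the transition to a giant controllable subspace was derived for constant activity. We ask whether the transition survives such fluctuations. We study directed Erd\H os-R\'enyi snapshots on $N$ nodes whose average degrees are independent copies of a random variable $c$, bounded away from zero and infinity. If $c<1$ with any positive probability, the giant controllable subspace disappears. If in addition $\E\log c>0$, one input with unlimited time controls $N^{\kappa/(1+\kappa)+o(1)}$ nodes, where $\kappa>0$ solves $\E c^{-\kappa}=1$. For non-arithmetic $\log c$ we find the exact limit in this phase: the rescaled size follows an explicit Weibull law, and as a function of the target time it alternates between linear growth and sudden collapse. For nonconstant $c$ with $\E\log c=0$, the size divided by $\log N$ has an exponential limit law. The main tool is an asymptotic formula that expresses the number of independent paths through a single quiet period.
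\end{abstract}

\maketitle

\section{Introduction}

How much of a complex system can be steered from a few of its elements depends on the network that connects them. For linear dynamics, structural controllability turns this into a question about graphs~\cite{Lin,Liu}. P\'osfai and H\"ovel extended the framework to networks that change as fast as the dynamics, and showed that the size of the controllable subspace is a maximum number of independent time-respecting paths~\cite{PH}. For model networks with the same degree distribution in every time step they predicted a phase transition: above average degree one, a single input controls a finite fraction of the nodes. In email data they also observed that quiet time steps obstruct the paths and lower controllability. Related studies examined the role of individual nodes~\cite{Pan}, the advantages of temporal over static networks~\cite{Li}, and the order of the links~\cite{Zhang}. To our knowledge, it has not been asked whether the transition itself survives when the activity fluctuates.

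In this paper, we show that for Poisson networks with independent activities it does not survive, however rare the subcritical time steps are. Consider an example in which the average degree of each time step is either $3$ or $1/2$. If the two values alternate, one input controls $N^{1-o(1)}$ nodes. If each value is chosen by a fair coin, the same input controls only about $N^{0.34}$ nodes, even with unlimited time. We determine this exponent in general, together with the limit distribution of the controllable subspace.

Rare unfavorable periods are known to produce power laws. They make the lifetime of a population polynomial in its size~\cite{Leigh}, a regime called a temporal Griffiths phase~\cite{Vazquez} and established rigorously for mean-field epidemics~\cite{Prodhomme}. In network terms, these results decide whether one path exists. Closer in spirit are heuristic and numerical studies of entanglement, in which linear growth competes with rare weak links or rare periods~\cite{Nahum,Shkolnik}. Control requires counting disjoint paths through a number of layers that grows as a power of $N$. Our main work is to prove that, to leading order, a single quiet period accounts for all the paths that are lost.

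\section{Structural controllability with fluctuating activity}

We use the setting of Ref.~\cite{PH}. The state of $N$ nodes evolves as
\begin{equation}
x(t+1)={\bf A}(t)x(t)+{\bf B}(t)u(t),
\end{equation}
where the nonzero entries of ${\bf A}(t)$ correspond to the links active at time $t$ and are free parameters. The layered network has a point $(x,t)$ for every node $x$ and time $t\in\mathbb Z$. A link from $x$ to $y$ at time $t$ joins $(x,t)$ to $(y,t+1)$. Paths are independent if they share no point. For an input node $v$, a target time $t$ and a control time $\Delta t\le\infty$, the intervention points are $(v,s)$ with $t-\Delta t<s\le t$. By the independent path theorem~\cite{PH}, the size $\NC(v,t,\Delta t)$ of the maximum controllable subspace is the maximum number of independent paths from the intervention points to layer $t$. We write $\NC(t,\Delta t)$ for its average over $v$.

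To each time step we assign an activity $c_t\in[c_-,c_+]$, where $0<c_-\le1\le c_+<\infty$. Given the activities, each of the $N^2$ possible links at time $t$ is present independently with probability $1-e^{-c_t/N}$. The degrees are then asymptotically Poisson with mean $c_t$. Unless stated otherwise, the $c_t$ are independent copies of a random variable $c$ whose law does not depend on $N$. This model is an idealized combination of two randomizations of Ref.~\cite{PH}: random network (RN), which makes each snapshot an Erd\H os-R\'enyi network, and shuffled time (ST), which reorders the snapshots.

\section{Analytical results for model networks}

The points reached from one intervention are described by a branching process in a random environment~\cite{Smith}. With $f_t(z)=1-e^{-c_tz}$, the probabilities that a point in layer $t$ has an infinite past and an infinite future in this process are
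\begin{equation}\label{eq:pq}
p_t=\lim_{j\to\infty}f_{t-1}\circ\cdots\circ f_{t-j}(1),\qquad
q_t=\lim_{j\to\infty}f_t\circ\cdots\circ f_{t+j}(1).
\end{equation}
They are independent and have the same law. The process is supercritical when $\E\log c>0$. All results below are proved in the Supplementary Information.

In the subcritical regime $\E\log c<0$, the mean of $\NC(v,t,\infty)$ stays bounded as $N$ grows. At the transition point $\E\log c=0$, with $c$ nonconstant, $\NC(v,t,\infty)/\log N$ converges in law to an exponential random variable (Theorem~1).

Above the transition point, suppose that $\Prob(c<1)>0$. Then a unique $\kappa>0$ satisfies $\E c^{-\kappa}=1$, and the relevant scale is
\begin{equation}
M=N^{\kappa/(1+\kappa)}.
\end{equation}
Suppose also that $\log c$ is non-arithmetic, meaning that its law is not concentrated on the multiples of one number. Let $S=\E q_0$. For $\Delta t$ proportional to $M$ we prove (Theorem~2 and Lemma~5)
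\begin{equation}\label{eq:bottleneck}
\NC(v,t,\Delta t)=\min\Big\{S\Delta t,\ \min_{t-\Delta t<s\le t}\big[S(t-s)+Np_sq_s\big]\Big\}+o(M).
\end{equation}
The term $Np_sq_s$ counts the points of layer $s$ that old interventions can use, and $S(t-s)$ counts the useful interventions after time $s$. A quiet period with $Np_sq_s\le w$ occurs about once in $(N/w)^\kappa$ steps. The two terms balance at $w=M$.

To state the limit law, let $q$ be a copy of $q_0$ independent of $c$, and put
\begin{equation}\label{eq:constants}
J=\E\big[(1-e^{-cq})^{-\kappa}-(cq)^{-\kappa}\big],\qquad
\mu=\E\big[c^{-\kappa}\log(1/c)\big],\qquad
\Lambda=\frac{J^2}{\kappa\mu}.
\end{equation}
Then, for $z\ge0$ (Theorem~3),
\begin{equation}\label{eq:weibull}
\lim_{N\to\infty}\Prob\big(\NC(v,t,\infty)>zM\big)
=\exp\left[-\frac{\Lambda z^{1+\kappa}}{(1+\kappa)S}\right].
\end{equation}
As a function of the rescaled target time $t/M$, the size $\NC/M$ converges, in the sense of finite-dimensional distributions, to a stationary Markov process. This process grows at speed $S$, and collapses from $z$ to a value below $w\le z$ at rate $\Lambda w^\kappa$. The average over all input nodes has the same random limit, because all inputs are obstructed by the same quiet period.

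\section{The role of temporal patterns}

The exponent does not need the non-arithmetic assumption. Whenever $\E\log c>0$,
\begin{equation}\label{eq:exponent}
\frac{\log\NC(v,t,\infty)}{\log N}\longrightarrow
\begin{cases}
\kappa/(1+\kappa)&\text{if }\Prob(c<1)>0,\\
1&\text{if }\Prob(c<1)=0,
\end{cases}
\end{equation}
in probability. Adding inputs does not restore the giant subspace: if $\Prob(c<1)>0$, every set of $o(N)$ inputs controls $o(N)$ nodes.

The order of the time steps matters as much as their frequencies. If the activity is periodic with geometric mean above one, a single input controls $N^{1-o(1)}$ nodes, even if some steps are subcritical. These statements are proved in the Corollary. In the example of the Introduction, $\kappa$ solves $2^\kappa+3^{-\kappa}=2$, so $\kappa\approx0.523$ and the exponent is about $0.343$. Thus, drawing the snapshots of a regular schedule at random can reduce controllability by a power of $N$, although the average degree, here $1.75$, is unchanged.

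\section{Conclusions}

For constant activity, long paths and a giant controllable subspace are predicted to appear together~\cite{PH}. We have shown that in Poisson networks with independent, bounded activities, subcritical time steps separate the two phenomena. Long paths remain, but the controllable subspace is sublinear, has a continuously varying exponent, and stays random in the large network limit. Correlated activities, scale-free snapshots and nodes that retain their state are not covered by our limit laws.

\section{Supplementary Information}

Throughout, $C$ and $\delta$ are positive constants that do not depend on $N$ and may change from line to line. We write whp for ``with probability tending to one''. For random quantities, $o(\cdot)$ is meant in probability.

\subsection{Percolation in the model}

\subsubsection{Survival probabilities}

The limits in equation~(\ref{eq:pq}) are monotone, and satisfy $p_{t+1}=f_t(p_t)$ and $q_t=f_t(q_{t+1})$. As is standard for branching processes~\cite{Agresti}, we work with reciprocals:
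\begin{equation}\label{eq:recip}
\frac1{f_t(z)}=\frac1{c_tz}+\varphi(c_tz),\qquad
\varphi(y)=\frac1{1-e^{-y}}-\frac1y .
\end{equation}
The function $\varphi$ increases from $1/2$ to $1$. Since $f_t$ is also increasing,
\begin{equation}\label{eq:contract}
\left|\frac1{f_t(z)}-\frac1{f_t(z')}\right|\le\frac1{c_t}\left|\frac1z-\frac1{z'}\right|.
\end{equation}
For $s\le t$ let $R_{s,t}=1/(c_s\cdots c_{t-1})$, with $R_{t,t}=1$. Iterating equation~(\ref{eq:recip}) gives
\begin{equation}\label{eq:R}
R_{s,t}\le\frac1{p_t},\qquad
\frac{R_{s,t}}{q_t}\le\frac1{q_s}\le\sum_{s\le r<t}R_{s,r}+\frac{R_{s,t}}{q_t},
\end{equation}
and
\begin{equation}\label{eq:series}
\frac1{p_t}\le\sum_{r\le t}R_{r,t},\qquad \frac1{q_t}\le\sum_{r\ge t}R_{t,r}.
\end{equation}
Finally, by concavity, $f_t$ does not amplify relative errors:
\begin{equation}\label{eq:concave}
f_t(\lambda z)\ge\lambda f_t(z)\quad(\lambda\le1),\qquad
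f_t(\lambda z)\le\lambda f_t(z)\quad(\lambda\ge1).
\end{equation}
In particular, $f_t(z)\ge z/C$ for $z\le1$.

\subsubsection{Live points and trajectories}

We take the target time to be $0$ and fix the activities. A point is {\it live} if a path leads from it to layer $0$. Let $O_t$ be the set of live nodes in layer $t\le0$, and let $n_t=|O_t|$, so that $n_0=N$. We use three facts.

(F1) Given the links at times later than $t$, the number $n_t$ is binomial with parameters $N$ and $f_t(n_{t+1}/N)$. Given all the $n_t$, the sets $O_t$ are independent and uniform, because each layer can be relabeled separately.

(F2) Given all the $O_t$, the sets of live out-neighbors of the live points are independent. For $x\in O_t$, this set is a binomial random subset of $O_{t+1}$ conditioned to be nonempty. Indeed, prescribing the $O_t$ imposes a separate condition on the outgoing links of each point.

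Let every live point choose one of its live out-neighbors uniformly and independently. Following these choices from a live point gives its {\it trajectory}. Trajectories that meet stay together.

(F3) Given the $O_t$, and averaged over the links, the choices are independent, and those made in layer $t$ are uniform on $O_{t+1}$. This follows from (F2). Hence two trajectories started in different layers first meet at time $t$ with probability at most $1/n_t$.

\subsection{The subcritical phase and the transition point}

{\bf Theorem 1:} (a) If $\E\log c<0$, then $\sup_N\E\NC(v,0,\infty)<\infty$. (b) If $\E\log c=0$ and $c$ is not constant, then $\NC(v,0,\infty)/\log N$ converges in law to an exponential random variable with finite positive mean.

{\it Proof:} Consider the random walk $U_s=\log R_{-s,0}$ and its height $W_s=U_s-\min_{0\le r\le s}U_r$. Let $\bar q_0=1$ and $\bar q_s=f_{-s}(\bar q_{s-1})$. By equation~(\ref{eq:recip}),
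\begin{equation}\label{eq:height}
e^{W_s}\le\frac1{\bar q_s}\le\sum_{r=0}^se^{U_s-U_r}\le(s+1)e^{W_s}.
\end{equation}
Given the activities, (F1) and Jensen's inequality show that $n_{-s}$ has mean at most $N\bar q_s$. So $(v,-s)$ is live with probability at most $\bar q_s$.

For (a), choose $\theta\in(0,1)$ with $\E c^\theta<1$. Since $\bar q_s\le e^{-\theta U_s}$, the expected number of live intervention points is at most $\sum_s(\E c^\theta)^s$.

For (b), let $0=r_0<r_1<\cdots$ be the times of the strict minima of $U$. They split the activities into independent, identically distributed blocks. Put $H=-U_{r_1}$ and $B_j=\sum_{r_j\le s<r_{j+1}}\bar q_s$. We use two classical facts on centered walks with bounded steps~\cite{Feller}: $\Prob(r_1>s)=O(s^{-1/2})$, and, by the duality lemma, $\E\sum_{s<r_1}e^{-U_s}<\infty$.

First we show that the $B_j$ obey a law of large numbers. Extend the blocks to all $j\in\mathbb Z$. Let $B_j^{(k)}$ be the block sum obtained by restarting the recursion from $1$ at time $r_{j-k}$. These sums are stationary and ergodic in $j$, are integrable by the second fact, and decrease to a limit $B_j^*$ as $k\to\infty$. Moreover, $B_j^*\le B_j\le B_j^{(k)}$ for $j\ge k$. The ergodic theorem gives
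\[
\frac1j\sum_{i<j}B_i\longrightarrow\bar B=\E B_0^*\qquad\text{almost surely}.
\]
As in equation~(\ref{eq:height}), $1/B_0^*\le1+\sum_{k\ge0}(r_{-k}-r_{-k-1})e^{-U_{r_{-k}}}$. This sum is finite, because $U_{r_{-k}}$ grows linearly and $\E\log r_1<\infty$. Hence $\bar B>0$.

Let $\rho(y)$ be the probability that $W$ reaches height $y$ in a given block. Optional stopping of $U$ on leaving $[0,y)$ gives $\rho(y)\sim\E H/y$. Fix $\varepsilon\in(0,1)$. Let $s_\pm$ be the first time at which $W\ge(1\pm\varepsilon)\log N$, and let $j$ be the index of the block containing $s_-$. Then $j/\log N$ is asymptotically exponential with mean $(1-\varepsilon)/\E H$. The time $s_+$ lies in the same block with probability tending to $(1-\varepsilon)/(1+\varepsilon)$. On this event,
\begin{equation}\label{eq:critsum}
\sum_{s<s_-}\bar q_s=\bar Bj+o(\log N),\qquad
\sum_{s_-\le s\le s_+}\bar q_s\le B_j=o(\log N).
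\end{equation}
Also $s_+<\log^3N$ whp, since in each stretch of $\log^2N$ steps the walk rises by $2\log N$ with probability at least $\delta$.

Now fix activities with these properties. Layer $-s_+$ contains a live point with probability at most $N^{-\varepsilon}$, so whp no earlier intervention point is live. For $s<s_-$ we have $N\bar q_s\ge N^{\varepsilon/2}$. The Chernoff bound with relative error $N^{-\varepsilon/5}$ per step, together with equation~(\ref{eq:concave}), gives $n_{-s}=(1+o(1))N\bar q_s$ for all these $s$. By (F1) and equation~(\ref{eq:critsum}), there are $\bar Bj+o(\log N)$ live intervention points with $s<s_-$, and $o(\log N)$ others. By (F3), the trajectories of the former are pairwise independent paths, except with probability $O(N^{-\varepsilon/2}\log^9N)$. Thus $\NC(v,0,\infty)=\bar Bj+o(\log N)$. Letting $\varepsilon\to0$ proves (b), with mean $\bar B/\E H$. $\square$

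\subsection{The bottleneck formula}

\subsubsection{Regular activities}

In this subsection the activities are deterministic and may depend on $N$. Fix $\alpha\in(0,1)$ and $\Delta\tau\in(0,\infty)$, and put
\[
M=N^\alpha,\qquad h=N/M,\qquad T=\lfloor\Delta\tau M\rfloor,\qquad
\ell=\lceil\log^2N\rceil,\qquad \eta=M^{-1/5}.
\]
Choose a threshold $\zeta\in[h^{-3/5},2h^{-3/5}]$. A time $m$ is a {\it mark} if $p_m\le\zeta<p_s$ for all $m-10\ell\le s<m$. Distinct marks are more than $10\ell$ apart. A time $t$ is {\it narrow} if $Nq_t\le M\ell^8$.

{\it Regular:} We call the activities regular, with slope $S>0$, if the following hold for times in $[-2T,T]$.
\begin{itemize}
\item[(R1)] $R_{t,t+\ell}\le e^{-\delta\ell}$ for every $t$.
\item[(R2)] $Np_tq_t\ge\sqrt M$ for every $t$.
\item[(R3)] There is no pair $s\le t\le s+10\ell$ with $p_s\le\zeta$ and $q_t\le\zeta$.
\item[(R4)] At most $\ell^C$ times are narrow, and $p_t,q_t\ge h^{-1/3}$ within distance $10\ell$ of $0$ and of $-T$.
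\item[(R5)] $\sum_{s<t\le0}q_t=S|s|+o(M)$, uniformly in $s\le0$.
\end{itemize}

{\bf Theorem 2:} For regular activities,
\[
\NC(v,0,T)=\min\Big\{ST,\ \min_{-T<s\le0}\big[S|s|+Np_sq_s\big]\Big\}+o(M).
\]
The formula also holds with $s$ restricted to marks. If the inner minimum is less than $ST$, then $\NC(v,0,\infty)=\NC(v,0,T)+o(M)$, and whp $\max_v\NC(v,0,\infty)\le3T$.

The proof occupies the rest of this subsection.

\subsubsection{The upper bound}

{\bf Lemma 1:} Whp the following hold for all $-T-\ell\le t\le0$. We have $n_t\ge(1-C\ell\eta)Nq_t$, and also $n_t\le(1+C\ell\eta)Nq_t$ if $t\le-\ell$. The number of live points $(v,s)$ with $t<s\le0$ is $S|t|+o(M)$.

{\it Proof:} By (F1) and the Chernoff bound, whp $n_t$ is within a factor $1\pm\eta$ of $Nf_t(n_{t+1}/N)$ at every step with $n_{t+1}\ge\sqrt M/2$. We argue by induction backward in time. If the lower bound holds after time $t$, then (R2) shows that all steps from $t$ on are of this kind. With $t'=\min(t+\ell,0)$, equation~(\ref{eq:concave}) gives
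\[
n_t/N=(1+O(\ell\eta))\,f_t\circ\cdots\circ f_{t'-1}(n_{t'}/N).
\]
If $t'=0$, the composition is at least $q_t$. If $t'=t+\ell$, its reciprocal differs from $1/q_t$ by at most $Ne^{-\delta\ell}$, by equation~(\ref{eq:contract}) and (R1). This completes the induction. The last claim follows from (F1), Hoeffding's inequality and (R5). $\square$

Every path to layer $0$ starts at a live point, so $\NC(v,0,T)\le ST+o(M)$. Suppose that the inner minimum is less than $ST$ and is attained at $s$. By (R4), $s\le-\ell$. Let $I$ be the set of nodes in layer $s$ reachable from layer $s-\ell$. The argument of Lemma~1, run forward for $\ell$ steps, gives $|I|=(1+o(1))Np_s$. The sets $I$ and $O_s$ are independent, and uniform given their sizes. By (R2), therefore, $|I\cap O_s|=(1+o(1))Np_sq_s$.

A path from an intervention point to layer $0$ either starts after time $s-\ell$ or passes through $I\cap O_s$. Hence $\NC(v,0,\infty)\le S|s|+Np_sq_s+o(M)$. For all $v$ at once, the same argument gives $\NC(v,0,\infty)\le T+\ell+|I\cap O_s|\le3T$. It remains to prove the lower bound with $s$ restricted to marks.

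\subsubsection{A random walk on the live points}

From now on we condition on sets $O_t$ satisfying Lemma~1. Given the network, a single trajectory is a Markov chain. It is the analogue of the walk on the backbone of oriented percolation~\cite{Birkner}. Let $P_{s,t}$ be its transition matrix from $O_s$ to $O_t$. Let $\pi_t$ be its law at time $t$ when it starts uniformly on $O_{-T-\ell}$.

{\bf Lemma 2:} Whp, for all $-T\le t\le0$,
\begin{equation}\label{eq:mix}
\max_{x\in O_{t-\ell}}\|P_{t-\ell,t}(x,\cdot)-\pi_t\|_1\le N^{-2},\qquad
\max_y\pi_t(y)\le\frac{C\ell^2}{\min_{t-\ell\le s\le t}n_s}.
\end{equation}

{\it Proof:} Let $D$ be the number of live out-neighbors of a node of $O_s$. By (F2),
\[
\frac{\Prob(D=2)}{\Prob(D=1)}=\frac{n_{s+1}-1}2\,(e^{c_s/N}-1)\ge\delta q_{s+1},
\]
so $\E[1/D]\le e^{-\delta q_{s+1}}$. The rows of $P_{s,s+1}$ are independent, and each entry has mean $1/n_{s+1}$. For a vector $\xi$ whose entries sum to zero, expanding the square gives
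\[
\E\|\xi P_{s,s+1}\|_2^2=\big(\E[1/D]-1/n_{s+1}\big)\|\xi\|_2^2\le e^{-\delta q_{s+1}}\|\xi\|_2^2 .
\]
Next, multiply the inequalities $q_s\ge c_sq_{s+1}e^{-c_+q_{s+1}}$ over $t-\ell\le s<t$. By (R1) and (R2), this yields $c_+\sum_{t-\ell<s\le t}q_s\ge\delta\ell-\log N$. The matrices of different layers are independent, so any two rows of $P_{t-\ell,t}$ have expected squared Euclidean distance at most $2e^{-\delta\ell}$. This is smaller than any power of $N$. Since $\pi_t$ is a mixture of the rows, Markov's inequality and a union bound prove the first estimate.

For the second, let $n_*$ be the minimum in equation~(\ref{eq:mix}). Start $r=\lceil\log N\rceil$ walkers uniformly on $O_{t-\ell}$, moving independently given the network. Let $\nu$ be the law of one walker at time $t$. Then $\E\sum_y\nu(y)^r$ is the probability that all walkers end at the same node.

Group the walkers into classes, merging two classes whenever two of their members meet. Different classes occupy different nodes. By (F2), given the past positions, the classes therefore move independently, and the next position of each walker is uniform. If the number of classes drops by $j$ in one step, then $j$ pairs of walkers coincide and form a forest on the classes. There are at most $r^{2j}$ choices of such pairs. Removing leaves one at a time shows that each choice has probability at most $n_*^{-j}$. The same holds for the initial positions.

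A total drop of $r-1$ must be distributed over $\ell+1$ times. Hence $\E\sum_y\nu(y)^r\le Q^{r-1}$, where $Q=(\ell+1)r^2/n_*$. It follows that $\Prob(\max\nu>e^4Q)\le e^{-4r}/Q\le N^{-3}$. A union bound over $t$ and the estimate $\|\nu-\pi_t\|_1\le N^{-2}$ finish the proof. $\square$

\subsubsection{Quiet periods}

Every narrow time $t\in(-T,0]$ is followed by a mark in $(t,t+\ell)$. To see this, note that $q_t\le\ell^8/h\le\zeta$, so $p_s>\zeta$ on $[t-10\ell,t]$ by (R3). By equation~(\ref{eq:R}), (R1) and (R2),
\[
h/\ell^8\le\sum_{t\le r<t+\ell}R_{t,r}+Ne^{-\delta\ell}.
\]
Thus some $r$ in this sum has $p_r\le1/R_{t,r}\le2\ell^9/h\le\zeta$. The first $m>t$ with $p_m\le\zeta$ is the required mark.

For each mark $m$ that arises this way, let $a$ be the first narrow time in $(m-\ell,m)$, and let $b=m+\ell$. We call $[a,b]$ a {\it lull}. There are at most $\ell^C$ lulls. They are more than $8\ell$ away from each other, from $0$ and from $-T$. A time in $[-T,0]$ is {\it wide} if it lies in none of the open intervals $(a,b)$.

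If $t$ is wide, then $[t-\ell,t)$ contains no narrow time. Since also $q_t\ge q_{t-1}/c_+$, Lemmas~1 and~2 give
\begin{equation}\label{eq:wide}
\max_y\pi_t(y)\le\frac1{M\ell^5}\qquad\text{for every wide }t.
\end{equation}
Inside a lull we have
\begin{equation}\label{eq:inside}
q_t\le h^{-1/3}\quad(a\le t\le m),\qquad q_t>\zeta\quad(m\le t\le b).
\end{equation}
The second bound is (R3). For the first, $R_{a,r}\le1/p_r\le C/\zeta$ for $a\le r\le m$. Equation~(\ref{eq:R}) then gives $h/\ell^8\le1/q_a\le C\ell/(\zeta q_t)$, so $q_t\le C\ell^9h^{-2/5}$.

For each lull, draw a set $G\subseteq O_a$ by including every $x$ independently with probability $\min\{1,M\ell\,\pi_a(x)\}$. When equation~(\ref{eq:wide}) holds, this probability equals $M\ell\,\pi_a(x)$. Let $Y_t$ be the number of nodes of layer $t$ occupied by trajectories from $G$. Trajectories with different endpoints never meet, so they provide $Y_b$ independent paths from $G$ to layer $b$.

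{\bf Lemma 3:} Whp, every lull satisfies $Y_b\ge\min\{Np_mq_m,2T\}-o(M)$.

{\it Proof:} Whp $M\ell/2\le|G|\le2M\ell$ for every lull. The set $G$ is independent of the choices made from layer $a$ on. By (F3), $Y_{t+1}$ is the number of occupied boxes when $Y_t$ balls are thrown into $n_{t+1}$ boxes. Occupation indicators are negatively associated and obey the Chernoff bound~\cite{Dubhashi}. So whp
\begin{equation}\label{eq:boxes}
Y_{t+1}\ge(1-\eta)\,n_{t+1}\big(1-e^{-Y_t/n_{t+1}}\big)
\end{equation}
at every step of every lull at which $Y_t\ge\sqrt M/4$.

For $a\le t<m$, Lemma~1 and equation~(\ref{eq:inside}) give $n_t/n_{t+1}\ge(1-N^{-\delta})c_t$. The densities $z_t=Y_t/n_t$ therefore satisfy $z_{t+1}\ge(1-N^{-\delta})f_t(z_t)$ as long as equation~(\ref{eq:boxes}) applies. Comparing with the recursion for $p_t$ by equations~(\ref{eq:concave}) and~(\ref{eq:contract}), we get
\[
\frac{1-o(1)}{z_t}\le\frac1{p_t}+\frac{R_{a,t}}{z_a}.
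\]
Divide by $Nq_t$ and use $R_{a,t}/q_t\le1/q_a$. This gives
\[
\frac{1-o(1)}{Y_t}\le\frac1{Np_tq_t}+\frac1{|G|}.
\]
By (R2), $Y_t$ stays above $\sqrt M/2$, so by induction the estimate holds up to $t=m$. Since $|G|/T\to\infty$, we obtain $Y_m\ge\min\{Np_mq_m,2T\}-o(M)$.

For $m\le t<b$, equation~(\ref{eq:inside}) gives $Y_t/n_{t+1}\le4M\ell/(N\zeta)\le4\ell h^{-2/5}$. By equation~(\ref{eq:boxes}), each of these $\ell$ steps loses a fraction at most $N^{-\delta}$. Hence $Y_b=(1-o(1))Y_m$. $\square$

For each live intervention point $(v,s)$ with $-T<s\le-\ell$, call the first $\ell$ steps of its trajectory a {\it starting path}.

{\bf Lemma 4:} Whp, only $o(M)$ starting paths meet another starting path.

{\it Proof:} Only $O(T\ell)$ pairs overlap in time. By (F3), each pair meets with probability $O(\ell/\sqrt M)$. The claim follows from Markov's inequality. $\square$

\subsubsection{The lower bound}

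Whp the network satisfies Lemmas~1 and~2, and is such that the conclusions of Lemmas~3 and~4 hold with probability at least $1/2$ over the trajectories and the sets $G$. Fix such a network.

By Menger's theorem, there is a set $X$ of $\NC(v,0,T)\le T$ points that meets every path from an intervention point to layer $0$. Call a point {\it free} if some path from it to layer $0$ contains no point of $X$. No intervention point is free, and every path from a non-free point to a free point meets $X$. Let $\beta_t$ be the $\pi_t$-measure of the free points in layer $t$. By equation~(\ref{eq:wide}), $\beta_0\ge1/2$.

Suppose that $s\le t-\ell$ and that all times in $[s,t]$ are wide. By equation~(\ref{eq:mix}), the walk is non-free at time $s$ and free at time $t$ with probability at least $(1-\beta_s)(\beta_t-N^{-2})$. In that case it meets $X$ during $[s,t]$. By equation~(\ref{eq:wide}), this has probability at most $|X|/(M\ell^5)\le\Delta\tau\,\ell^{-5}$. Therefore
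\begin{equation}\label{eq:improve}
\beta_t\ge\ell^{-2}\quad\Longrightarrow\quad\beta_s\ge1-\ell^{-2}.
\end{equation}
In words, a small free set at one time forces almost all points to be free somewhat earlier.

Call a lull {\it blocked} if $\beta_a<\ell^{-2}$. Let $[a,b]$ be the latest blocked lull, with mark $m$. If there is none, put $b=-T$. Apply equation~(\ref{eq:improve}) with $t=0$ and with $t$ equal to the start of each lull after time $b$. We find $\beta_s\ge1-\ell^{-2}$ for $s=b$, and for all but $\ell^C$ times $s\in[b,0]$.

We now count three kinds of defects; the last two arise only if there is a blocked lull.
\begin{itemize}
\item Starting paths that begin after time $b$ and end at a non-free point. By equation~(\ref{eq:mix}), their expected number is at most $T(\ell^{-2}+N^{-2})+\ell^C$.
\item Free points of $G$. Their expected number is $M\ell\beta_a\le M/\ell$.
\item Points of $G$ whose trajectory is non-free at time $b$. Since $\pi_aP_{a,b}=\pi_b$, their expected number is $M\ell(1-\beta_b)\le M/\ell$.
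\end{itemize}
By Markov's inequality, some choice of the trajectories and of the sets $G$ has $O(M/\ell)$ defects and satisfies Lemmas~3 and~4.

For this choice, the layers after $b$ contain $S|b|-o(M)$ independent paths from non-free points to free points. If no lull is blocked, this gives $|X|\ge ST-o(M)$. Otherwise, the layers $[a,b]$ contain another $Y_b-o(M)$ such paths, so
\[
|X|\ge S|m|+\min\{Np_mq_m,2T\}-o(M).
\]
Since $|X|\le T$, the minimum equals $Np_mq_m$. This proves Theorem~2. $\square$

\subsection{The supercritical phase}

We return to independent activities. Until the Corollary, we assume that $\E\log c>0$, that $\Prob(c<1)>0$, and that $\log c$ is non-arithmetic. We take $\alpha=\kappa/(1+\kappa)$, so that $M=h^\kappa$.

\subsubsection{The tail of the survival probability}

We use Goldie's implicit renewal theorem~\cite{Goldie} in the following form. Let $A>0$ be bounded, with $\E A^\kappa=1$ and $\log A$ non-arithmetic. Let $\Psi$ be a random map, and let $Z\ge0$ be independent of $(A,\Psi)$, with the same law as $\Psi(Z)$. If $\E|\Psi(Z)^\kappa-(AZ)^\kappa|<\infty$, then
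\[
\lim_{z\to\infty}z^\kappa\,\Prob(Z>z)=\frac{\E[\Psi(Z)^\kappa-(AZ)^\kappa]}{\kappa\,\E[A^\kappa\log A]}.
\]
Power-law tails for the survival probability go back to Ref.~\cite{Grey}.

{\bf Lemma 5:} We have $\E q_0^{-\theta}<\infty$ for $\theta<\kappa$, and $0<J<\infty$. As $z\to0$,
\begin{equation}\label{eq:tail}
\Prob(q_0\le z)\sim\frac J{\kappa\mu}\,z^\kappa .
\end{equation}
Moreover, the activities are whp regular, with slope $S=\E q_0$.

{\it Proof:} For $0<\theta<\kappa$ we have $\E c^{-\theta}<1$, so the moment bound follows from equation~(\ref{eq:series}). By equation~(\ref{eq:recip}), the integrand defining $J$ is positive and at most $Cq^{1-\kappa}$. Goldie's theorem with $Z=1/q$, $A=1/c$ and $\Psi(z)=1/(1-e^{-c/z})$ gives equation~(\ref{eq:tail}).

Condition (R1) follows from Hoeffding's inequality, and (R5) from the ergodic theorem. Condition (R2) fails at a given time with probability at most $C(h\sqrt M)^{-\theta}$, which is $o(1/M)$ for $\theta$ close to $\kappa$. For $s\le t$, the variables $p_s$ and $q_t$ are independent, so (R3) fails with probability $O(M\ell\zeta^{2\kappa})=O(\ell M^{-1/5})$. Finally, the expected number of narrow times is $O(\ell^{8\kappa})$, and the second part of (R4) fails with probability $O(\ell h^{-\kappa/3})$. $\square$

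\subsubsection{The distribution of the quiet periods}

Let $\mathcal P$ be a Poisson process on $\mathbb R\times[0,\infty)$ with intensity $\Lambda\kappa w^{\kappa-1}\,ds\,dw$.

{\bf Lemma 6:} For a suitable choice of $\zeta$, the points $(m/M,\,Np_mq_m/M)$, with $m$ ranging over the marks, converge in law to $\mathcal P$.

{\it Proof:} Let $\tilde p_t\ge p_t$ and $\tilde q_t\ge q_t$ be obtained from equation~(\ref{eq:pq}) with only $\ell$ maps. By equation~(\ref{eq:contract}), $\tilde p_t-p_t\le R_{t-\ell,t}/p_{t-\ell}$, whose moment of order $\kappa/2$ is at most $Ce^{-\delta\ell}$. Hence $\tilde p_t-p_t\le N^{-5}$ except with probability $N^{-3}$, and likewise for $q_t$. By the pigeonhole principle, we can choose $\zeta\in[h^{-3/5},2h^{-3/5}]$ with $\Prob(|p_0-\zeta|\le N^{-5})\le N^{-3}$. Except with probability $O(\ell N^{-3})$, truncation then does not change whether a given $m$ is a mark, and it changes $hp_mq_m$ by $O(N^{-4})$.

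We first compute the intensity. Let $\mathcal A_t$ be the event that $p_s>\zeta$ for $t-10\ell<s\le t$. Put $g(z)=\E(1-e^{-cz})^{-\kappa}-z^{-\kappa}$. Since $\E c^{-\kappa}=1$, we have $g\ge0$ and $\E g(p_0)=J$. Averaging over $c_0$ and then using stationarity,
\[
\E[p_1^{-\kappa};\mathcal A_0]
=\E[p_0^{-\kappa};\mathcal A_0]+\E[g(p_0);\mathcal A_0]
=\E[p_1^{-\kappa};\mathcal A_1]+J+o(1),
\]
because $\Prob(\mathcal A_0)\to1$. All these expectations are finite.

The event $\mathcal A_0\setminus\mathcal A_1$ says that time $1$ is a mark. On $\mathcal A_1\setminus\mathcal A_0$ we have $p_1>\zeta$ and $p_{1-10\ell}\le\zeta$. Since $\tilde p_1$ is independent of $p_{1-10\ell}$,
\[
\E[p_1^{-\kappa};\mathcal A_1\setminus\mathcal A_0]
\le C\zeta^{-\kappa/2}\,\E\tilde p_1^{-\kappa/2}\,\Prob(p_0\le\zeta)+\zeta^{-\kappa}N^{-3}=o(1).
\]
We conclude that $\E[p_m^{-\kappa};\,m\text{ is a mark}]\to J$.

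At a mark, $hp_m\ge h\zeta/C\to\infty$. Moreover, $q_m$ is independent of the activities before time $m$, which determine $p_m$ and whether $m$ is a mark. Applying equation~(\ref{eq:tail}) to $q_m$ gives, for each $w>0$,
\begin{equation}\label{eq:intensity}
\Prob(m\text{ is a mark},\ hp_mq_m\le w)
\sim\frac J{\kappa\mu}\Big(\frac wh\Big)^\kappa J=\frac{\Lambda w^\kappa}M .
\end{equation}

Now fix a finite union of bounded rectangles. Using the truncated variables, let $\chi_m$ indicate that $m$ is a mark whose point lies in this union. By equation~(\ref{eq:intensity}), $\sum_m\E\chi_m$ converges to the intensity of the union. Each $\chi_m$ is independent of the family of indicators at distance at least $12\ell$. In this situation, the Chen-Stein theorem~\cite{Arratia} bounds the total variation distance between $\sum_m\chi_m$ and a Poisson variable of the same mean by
\[
C\sum_{|m-m'|<12\ell}\E\chi_m\,\E\chi_{m'}
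+C\sum_{0<m'-m<12\ell}\E[\chi_m\chi_{m'}].
\]
The first sum is $O(\ell/M)$. In the second, the terms with $m'-m\le10\ell$ vanish. In the remaining terms, $\tilde p_{m'}$ is independent of $\chi_m$, so $\E[\chi_m\chi_{m'}]\le C\zeta^\kappa\E\chi_m$. The second sum is thus $O(\ell\zeta^\kappa)=o(1)$. The means and the void probabilities of all such unions converge to those of $\mathcal P$, which implies convergence of the point processes~\cite{Resnick}. $\square$

{\it Note:} The tail constant enters $\Lambda$ twice, once for each side of the quiet period. A squared constant of the same kind describes deep traps for random walks in random environments~\cite{Enriquez}.

\subsubsection{The limit law}

Define
\[
Z(\tau)=\min\big\{w+S(\tau-s):\ (s,w)\in\mathcal P,\ s\le\tau\big\}.
\]

{\bf Theorem 3:} Suppose that $\E\log c>0$, that $\Prob(c<1)>0$, and that $\log c$ is non-arithmetic. Then, jointly for finitely many pairs $(\tau,\Delta\tau)\in\mathbb R\times(0,\infty]$,
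\[
\frac1M\,\NC\big(v,\lfloor\tau M\rfloor,\lfloor\Delta\tau M\rfloor\big)
\longrightarrow\min\{S\Delta\tau,\,Z(\tau)\}\qquad\text{in law}.
\]
Averaging over $v$ changes the left side by $o(1)$. In particular, equation~(\ref{eq:weibull}) holds.

{\it Proof:} Let $\Delta\tau<\infty$. By Lemma~5 and stationarity, Theorem~2 applies at each of the target times. Its formula, restricted to marks and divided by $M$, is a function of the points of Lemma~6 in $[\tau-\Delta\tau,\tau]\times[0,S\Delta\tau]$. This function is almost surely continuous at $\mathcal P$. Its value there is $\min\{S\Delta\tau,Z(\tau)\}$, since earlier points contribute more than $S\Delta\tau$.

For unlimited control time, note that $\Prob(Z(\tau)<S\Delta\tau)\to1$ as $\Delta\tau\to\infty$, and use the last sentence of Theorem~2.

The formula of Theorem~2 does not depend on $v$. By symmetry and Markov's inequality, it holds for all but $o(N)$ nodes. The other nodes contribute $o(M)$ to the average, because $\max_v\NC/M$ is bounded in probability, again by the last sentence of Theorem~2.

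Finally, $Z(\tau)>z$ exactly when $\mathcal P$ has no point in a triangle of intensity
\[
\int_0^{z/S}\Lambda(z-Ss)^\kappa\,ds=\frac{\Lambda z^{1+\kappa}}{(1+\kappa)S}.
\]
This gives equation~(\ref{eq:weibull}). The Markov description in the main text follows from the independence of $\mathcal P$ in disjoint time intervals. $\square$

\subsubsection{Other activity patterns}

{\bf Corollary:} (a) For independent activities with $\E\log c>0$, equation~(\ref{eq:exponent}) holds. (b) For independent activities with $\Prob(c<1)>0$, and any $d=o(N)$, the largest subspace controlled at time $0$ by any set of $d$ inputs has size $o(N)$. (c) For a fixed periodic sequence of activities with geometric mean above one, $\NC(v,0,\infty)=N^{1-o(1)}$.

{\it Proof:} (a) The size $\NC$ is stochastically increasing in the activities. Replace each $c_t$, with probability $\varepsilon$, by a uniform variable on $[c_-/3,c_-/2]$. For small $\varepsilon$, Theorem~3 applies to the new law. As $\varepsilon\to0$, its parameter tends to $\kappa$, or to infinity if $\Prob(c<1)=0$. This gives the lower bound. If $\Prob(c<1)>0$, replacing by a uniform variable on $[2c_+,3c_+]$ gives the upper bound. Otherwise we use $\NC\le N$.

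(b) Choose $c^*<1$ with $\Prob(c\le c^*)>0$, and fix $j$. Let $-s$ be the start of the latest run of $j$ consecutive steps before time $0$ with $c_t\le c^*$. Then $s$ is finite and does not depend on $N$, and $\E n_{-s}\le N(c^*)^j$. Any $d$ inputs control at most $ds+n_{-s}$ nodes. Let $N\to\infty$ and then $j\to\infty$.

(c) By equation~(\ref{eq:series}), $p_t$ and $q_t$ are bounded away from zero. The sequence is therefore regular for every $\alpha<1$, with no marks, and with $S$ equal to the average of $q_t$ over a period. Theorem~2 gives $\NC(v,0,\lfloor N^\alpha\rfloor)=(S+o(1))N^\alpha$. $\square$

\end{document}
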